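\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\begin{center}
{\bf\LARGE Active-Attention Saves a Factor of the Context Length:\\[4pt] Sharp Minimax Rates for Recovering Attention Heads}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Active-attention applies a non-linear activation to the values of a self-attention layer. It was proposed because, in a related mixture of experts model, non-linear experts are estimated much faster than linear ones. We determine what the activation gains in the attention layer itself. Consider $H$ heads, with no separation between them, acting on $T$ tokens whose location and scale vary across sequences. For conditionally Gaussian tokens and $H\ge2$, the minimax sample complexity of recovering the heads to accuracy $\epsilon$ is $\Theta(T\epsilon^{-(4H-2)})$ with linear values. With activations such as tanh or sigmoid, it is $\Theta(\epsilon^{-(4H-2)})$. Least squares attains both rates without logarithmic factors. The activation therefore leaves the exponent of $\epsilon$ unchanged and saves exactly one factor of the context length. We also characterize when this gap occurs. Within a broad analytic class, an activation removes the factor $T$ if and only if it cannot express a non-constant affine value map. With linear values and sub-Gaussian tokens, the factor $T$ is present at small fixed accuracy if and only if the token law is centrally symmetric.
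\end{abstract}

\section{Introduction}
A mixture of experts (MoE) averages several expert functions with input-dependent softmax weights. A row of self-attention \cite{vaswani} has the same form, with the attention scores as the gate and the values as the experts. For tokens $X=(x_1,\ldots,x_T)$ in $\R^d$, one output coordinate of an $H$-head layer at the query token $x_1$ is
\begin{equation}\label{eq:layer}
f_G(X)=\sum_{h=1}^H\sum_{j=1}^T\frac{\exp(x_1^\top M_hx_j)}{\sum_{l=1}^T\exp(x_1^\top M_hx_l)}\,\cE_h(x_j),
\qquad \cE_h(x)=\sum_{i=1}^m a_{hi}\,\varphi(v_{hi}^\top x).
\end{equation}
Here $M_h$ is the score matrix of head $h$, the $v_{hi}$ are the columns of its value matrix, the $a_{hi}$ are output weights, and $G$ collects these parameters. Standard attention has $\varphi(t)=t$.

Akbarian, Nguyen, Han and Ho \cite{akbarian} developed this analogy through quadratic gating MoE models. They obtained polynomial estimation rates for non-linear experts and a lower bound excluding such rates for linear experts. On this basis they proposed \emph{active-attention}, which is \eqref{eq:layer} with a non-linear $\varphi$. Nguyen et al.\ \cite{gated} extended the argument to several heads and concluded that standard attention needs exponentially many samples.

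Both analyses replace the layer by an MoE in which each position has its own free parameters and the context length is fixed. An attention layer shares its parameters across positions, and its context may be very long. This leaves open the question behind the proposal: \emph{in the layer \eqref{eq:layer}, how much data does the activation save?}

\medskip\noindent\textbf{Contributions.} We answer this question with matching upper and lower bounds, summarized in Table~\ref{table}.

\medskip\noindent\textbf{1. Active-attention has rates free of the context length.} Under an explicit condition on the activation (Definition~\ref{def:active}), the minimax rate from $n$ sequences is $n^{-1/(4H-2)}$, uniformly over $T\ge3$ (Theorem~\ref{thm:active}).

\medskip\noindent\textbf{2. Linear values cost exactly a factor $T$.} When the condition fails, as it does for standard attention, the rate is never slower than $(T/n)^{1/(4H-2)}$. This rate is sharp for Gaussian tokens. The factor $T$ also appears in the local rates, even around well-separated heads (Theorem~\ref{thm:linear}).

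\medskip\noindent\textbf{3. The cost is caused by symmetry of the tokens.} At small fixed accuracy, linear values need $\Theta(T)$ samples if the token law is centrally symmetric. Otherwise they need a number of samples bounded in $T$ (Theorem~\ref{thm:symmetry}).

\begin{table}[h]
\centering
\caption{Minimax number of samples for recovering $H\ge2$ heads to small accuracy $\epsilon$. Constants in $\Theta_\epsilon$ may depend on $\epsilon$.}
\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Values}&\textbf{Gaussian tokens}&\textbf{Symmetric tokens}&\textbf{Asymmetric tokens}\\\hline
Strictly active&$\Theta(\epsilon^{-(4H-2)})$&$\Theta(\epsilon^{-(4H-2)})$&$\Theta(\epsilon^{-(4H-2)})$\\\hline
Linear&$\Theta(T\epsilon^{-(4H-2)})$&$\Theta_\epsilon(T)$&$\Theta_\epsilon(1)$\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Organization.} Section~\ref{sec:prelim} defines the model and the loss. Section~\ref{sec:theory} states the theorems and their implications. Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and limitations. All proofs are in the supplement.

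\medskip\noindent\textbf{Notation.} For vectors and matrices, $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $a\wedge b=\min\{a,b\}$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on all fixed features of the model, but \emph{never on $n$ or $T$}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Regression Framework}
Fix $d,H\ge1$, $m\ge2$, $R>0$ and a non-empty compact set $\cW\subset\R^d\setminus\{0\}$. Let $\cG$ be the set of parameters with $\|M_h\|\le R$, $|a_{hi}|\le R$ and $v_{hi}\in\cW$. By \emph{standard attention} we mean $\varphi(t)=t$ with $\cW$ the unit sphere. Its experts are all the maps $\cE_h(x)=b_h^\top x$ with $\|b_h\|\le mR$.

We observe $n$ independent copies of $(X,Y)$, where
\[
Y=f_{G_*}(X)+\varepsilon,\qquad G_*\in\cG,
\]
and $\varepsilon\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of everything else. The least squares estimator minimizes $\sum_{i\le n}(Y_i-f_G(X_i))^2$ over $\cG$. As in \cite{akbarian}, the law of $X$ is treated as known, although least squares does not use it.

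\medskip\noindent\textbf{Universal assumptions.} Throughout, $T\ge3$ and the following conditions hold.

\smallskip
\emph{(A.1) Each sequence has a latent context $c=(q,\mu,A)\in\R^d\times\R^d\times\R^{d\times d}$. The law of $c$ does not depend on $T$, and its support is compact with non-empty interior. The tokens are $x_1=q$ and $x_j=\mu+Az_j$ for $j\ge2$, where the $z_j$ are i.i.d.\ with law $P$ and independent of $c$.}

\smallskip
\emph{(A.2) The law $P$ is centered and sub-Gaussian, and its support has non-empty interior.}

\smallskip
\emph{(A.3) The activation $\varphi$ is non-constant. For some $\kappa>0$, it extends holomorphically, with polynomial growth, to $\{t\in\mathbb C:|\mathrm{Im}\,t|<\kappa(1+|\mathrm{Re}\,t|)\}$. Each of its even and odd parts is either affine or not a polynomial.}

\smallskip
Assumption (A.1) says that the tokens of a sequence share a mean and a scale, which change from one sequence to the next. The query may depend on both. Assumption (A.3) covers the identity, tanh, sigmoid, GELU, SiLU and softplus.

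\subsection{Loss Function}
The output does not change if we permute heads, redistribute experts among heads with equal score matrices, or move an additive constant from one expert to another. We use a Wasserstein-type loss that ignores exactly these redundancies. With $\bar\cE_h=\cE_h-\cE_h(0)$, put
\[
\cL(G,G')=\sup_g\sup_{\|x\|\le1}\Big|\sum_{h=1}^Hg(M_h)\bar\cE_h(x)-\sum_{h=1}^Hg(M'_h)\bar\cE'_h(x)\Big|,
\]
where $g$ ranges over the $1$-Lipschitz maps $\R^{d\times d}\to[-1,1]$. This is a bounded continuous pseudometric on $\cG$.

We say that $G_0\in\cG$ has \emph{order} $H_0\in\{1,\ldots,H\}$ if its first $H_0$ heads have distinct score matrices and non-constant experts, while its other heads have zero output weights. Near a layer of order $H$, testing with functions $g$ supported around one score matrix shows that $\cL$ is equivalent to the usual parameter error. That error is $\max_h\{\|M_h-M_h'\|+\sup_{\|x\|\le1}|\bar\cE_h(x)-\bar\cE'_h(x)|\}$ after relabeling.

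The global minimax risk is
\[
\cR_{n,T}=\inf_{\widehat G}\sup_{G_*\in\cG}\E\,\cL(\widehat G,G_*).
\]
The local risk $\cR_{n,T}(G_0)$ restricts the supremum to $\cL(G_*,G_0)\le\rho$. Here $\rho>0$ is any fixed radius that is small enough in terms of $G_0$. Local constants may depend on $G_0$ and $\rho$.

\section{Convergence Analysis of Attention Layers}\label{sec:theory}
\subsection{Non-linear Values}
\begin{definition}[Strict activity]\label{def:active}
The pair $(\varphi,\cW)$ is \emph{strictly active} if $\varphi$ is not affine and at least one of the following holds:
\begin{itemize}
\item[(i)] the odd part of $\varphi$ is not a non-zero linear function;
\item[(ii)] $\cW\cap(-\cW)=\emptyset$.
\end{itemize}
\end{definition}

\noindent\textbf{Examples.} Tanh and sigmoid are strictly active for every $\cW$. GELU, SiLU and softplus satisfy $\varphi(t)-\varphi(-t)=t$, so they are strictly active exactly when $\cW$ contains no antipodal pair.

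Whenever strict activity fails, the model contains a non-constant affine expert. It is a multiple of $\varphi(v^\top x)$ if $\varphi$ is affine, and of $\varphi(v^\top x)-\varphi(-v^\top x)$ otherwise.

\begin{theorem}\label{thm:active}
Suppose that $(\varphi,\cW)$ is strictly active, and let $G_0$ have order $H_0$. Then, for all $n\ge1$ and $T\ge3$,
\[
\cR_{n,T}\asymp n^{-\frac1{4H-2}},\qquad \cR_{n,T}(G_0)\asymp n^{-\frac1{4(H-H_0)+2}}.
\]
The least squares estimator attains all of these rates.
\end{theorem}

The proofs of this theorem and of the next two are in Appendix~\ref{app:proofs}. Theorem~\ref{thm:active} holds for every token law allowed by (A.2). It requires no separation between score matrices or between value vectors.

\subsection{Linear Values}
\begin{theorem}\label{thm:linear}
Suppose that $(\varphi,\cW)$ is not strictly active and that $H\ge2$. Let $G_0$ have order $H_0$.
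\begin{itemize}
\item[(a)] For all $n\ge1$ and $T\ge3$,
\[
\cR_{n,T}\lesssim\Big(\frac Tn\wedge1\Big)^{\frac1{4H-2}},\qquad
\cR_{n,T}(G_0)\lesssim\Big(\frac Tn\wedge1\Big)^{\frac1{4(H-H_0)+2}}.
\]
\item[(b)] If $P$ is Gaussian, the global bound in (a) is sharp up to a constant.
\item[(c)] For standard attention with Gaussian $P$, the local bound is also sharp at every such $G_0$ with $\max_h\|b_h\|<mR$. In this case least squares attains the global and the local rates.
\end{itemize}
\end{theorem}

Two remarks are in order. First, the proof of (b) uses only the presence of a non-constant affine expert. Comparison with Theorem~\ref{thm:active} shows that, for Gaussian tokens and $H\ge2$, the rate is free of $T$ if and only if the model has no such expert. Second, the gap does not depend on heads coalescing. For $H_0=H$, the two local rates are $\sqrt{1/n}$ and $\sqrt{T/n}\wedge1$.

\medskip\noindent\textbf{Where the factor $T$ comes from.} As $T\to\infty$, a head returns the mean of its expert under an exponentially tilted token law. For Gaussian tokens with conditional covariance $\Sigma$, a linear head tends to $b^\top(\mu+\Sigma M^\top q)$. This is affine in $M$, so different collections of heads have the same limit. They can then be told apart only through sampling fluctuations of size $T^{-1/2}$.

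The main work is in the upper bounds. We show that these fluctuations always determine the heads, and that for strictly active experts the limit already does. Both statements must remain stable as heads merge or cancel.

\medskip
The Gaussian limit is only one instance of the obstruction. Call $P$ \emph{symmetric} if $z$ and $-z$ have the same law.

\begin{theorem}\label{thm:symmetry}
Suppose that $(\varphi,\cW)$ is not strictly active and that $H\ge2$.
\begin{itemize}
\item[(a)] If $P$ is symmetric, then $\cR_{n,T}\gtrsim(T/n\wedge1)^{1/(4H-4)}$.
\item[(b)] If $P$ is not symmetric, then $\lim_{n\to\infty}\sup_{T\ge3}\cR_{n,T}=0$.
\end{itemize}
\end{theorem}

By Theorems~\ref{thm:linear}(a) and~\ref{thm:symmetry}(a), uniformly consistent recovery under a symmetric law is possible if and only if $n/T\to\infty$. This covers, for example, uniform distributions on cubes and balls.

\subsection{Practical Implications}
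\noindent\textbf{1. The gain from active-attention grows with the context.} For bounded $T$, standard attention and active-attention have the same polynomial minimax rates. For large $T$ and Gaussian tokens, a strictly active layer needs fewer samples by a factor of order $T$. This supports the design proposed in \cite{akbarian}, through a mechanism that is invisible at fixed context length.

\medskip\noindent\textbf{2. Query and key biases do not change the rates of standard attention.} A key bias cancels in the softmax. A query bias replaces $M^\top q$ by $M^\top(q,1)$, with $M\in\R^{(d+1)\times d}$. For standard attention, the proof of Theorem~\ref{thm:linear} has no non-linear component and never rescales $q$, so it applies after this substitution. The slower rates found for the quadratic polynomial gate in \cite{akbarian} therefore do not transfer to this layer.

\section{Related Work}\label{sec:related}
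\noindent\textbf{Attention as an MoE.} The closest works are \cite{akbarian,gated} and the study of sigmoid attention in \cite{yan}. Their lower bounds concern untied MoE models under Voronoi losses, so Theorem~\ref{thm:linear} does not formally contradict them. The construction in \cite{akbarian} splits one linear expert into two experts with the same gate. A Voronoi loss charges for this reparameterization, whereas $\cL$ does not. Theorem~\ref{thm:linear}(a) shows that the identifiable parameters of standard attention have polynomial sample complexity.

\medskip\noindent\textbf{Learning attention heads.} Chen and Li \cite{chenli} learn non-degenerate multi-head layers from random examples. Kim and Kim \cite{kim} prove that three tokens identify linear-value heads after merging. They recover the heads from chosen queries, with stability under separation assumptions. We use a repeated-token input like theirs in Proposition~\ref{prop:ident}(i). Zucker, Lu and Seroussi \cite{zucker} give minimax bounds for the interaction function of a multi-head model without softmax normalization. We know of no earlier minimax rate for recovering softmax heads that is sharp jointly in $n$ and $T$.

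\medskip\noindent\textbf{Long contexts.} It is known that attention becomes affine on Gaussian token laws \cite{castin,boursier}. Convergence to the long-context limit is quantified in \cite{boursier,token}, and the limit for Gaussian mixtures is studied in \cite{gabet}. We address the inverse problem of which heads can be recovered from that limit and from its fluctuations.

\medskip\noindent\textbf{Finite mixtures.} The exponents $1/(4H-2)$ and $1/(4(H-H_0)+2)$ were found for finite mixtures by Heinrich and Kahn \cite{hk}. Our lower bounds adapt their moment matching. Lemma~\ref{lem:loss} adapts the interpolation method of Wu and Yang \cite{wy} and the slicing of Doss et al.\ \cite{doss} to signed and vector-valued measures. Proving inverse bounds by normalization and contradiction is standard in this area \cite{akbarian,hk}. We combine it with Kergin interpolation \cite{kergin,micchelli}. The cumulant argument for Theorem~\ref{thm:symmetry}(b) is in the spirit of Marcinkiewicz \cite{marc}.

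\section{Discussion}\label{sec:discussion}
A non-linear value map does not improve the exponent of the sample size in head recovery. It removes the dependence on the context length. For Gaussian tokens the saving is exactly of order $T$, and at small fixed accuracy it occurs precisely for symmetric token laws.

\medskip\noindent\textbf{Limitations.} We treat one layer in fixed dimension, with a bounded query and one noisy label per sequence. The results concern parameter recovery rather than prediction. The constants come from compactness, and we make no computational or empirical claim. ReLU is not covered. The variation of the context in (A.1) cannot simply be dropped: if $x_2,\ldots,x_T$ are always standard Gaussian, the limit of a head with expert $\varphi(v^\top x)$ depends on $M$ only through $Mv$.

\medskip\noindent\textbf{Future directions.} It remains to find the sharp dependence on $d$, the exact exponents for linear values under non-Gaussian laws, and the rates when every row of the output is observed.

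\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}
Appendix~\ref{app:proofs} proves the three theorems using an identifiability result, Proposition~\ref{prop:ident}. That result is proved independently in Appendix~\ref{app:ident}.

\section{Proof of Theoretical Results}\label{app:proofs}
Set $\tau=1$ if $(\varphi,\cW)$ is strictly active, and $\tau=T$ otherwise. We write $u=M^\top q$ throughout.

\subsection{Layers as Linear Functionals}
By (A.3), we can write $\varphi(t)=\beta_0+\beta t+\varphi_*(t)$, where $\varphi_*$ is the sum of the non-polynomial ones among the even and odd parts of $\varphi$. To $G\in\cG$ we attach the measures
\[
\lambda_G=\beta\sum_{h,i}a_{hi}v_{hi}\,\delta_{M_h},\qquad \nu_G=\sum_{h,i}a_{hi}\,\delta_{(M_h,v_{hi})},
\]
with the following convention. If $\varphi_*=0$, we set $\nu_G=0$. If $\varphi_*$ is non-zero and even, respectively odd, we replace each $\delta_{(M,v)}$ by $\frac12(\delta_{(M,v)}+\delta_{(M,-v)})$, respectively $\frac12(\delta_{(M,v)}-\delta_{(M,-v)})$. This preserves integrals of $g(M)\varphi_*(v^\top x)$ and gives the following property.

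\smallskip
\noindent\textbf{(P)} \emph{For each parity, either $\varphi_*^{(j)}(0)\ne0$ for infinitely many $j$ of that parity, or every $\nu_G$ annihilates all functions having that parity in $v$.}

\smallskip
Let $K=4Hm$. Let $\Omega$ be the product of $\{\|M\|\le R\}$ and a closed ball containing $\pm\cW$. Define the closed linear spans in $C^K$
\[
\cV_1=\overline{\mathrm{span}}\{M\mapsto\theta(q^\top M\theta)^r\},\qquad
\cV_2=\overline{\mathrm{span}}\{(M,v)\mapsto(q^\top M\theta+y^\top v)^r\},
\]
where $q,\theta,y\in\R^d$ and $r\ge0$. Put $\cV=\cV_1\times\cV_2$, a separable Banach space of maps on $\Omega$. Let $\mathcal P\subset\cV$ be the finite-dimensional span of the generators with $r\le K$.

Powers of linear forms span all polynomials, and polynomials approximate smooth functions together with their derivatives. Hence, for each $q$, the space $\cV_2$ contains every smooth function of $(u,v)$, and $\cV_1$ contains every smooth gradient field evaluated at $u$.

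For $G,G'\in\cG$, let $\Delta=(\lambda,\nu)=(\lambda_G-\lambda_{G'},\nu_G-\nu_{G'})$. We call $\Delta$ a \emph{difference}. Each of its two measures has at most $K$ atoms. It acts on $\cV$ by $\Delta[\psi]=\int\psi_1^\top d\lambda+\int\psi_2\,d\nu$. For $\Lambda\in\cV^*$, let $D(\Lambda)$ be the norm of the restriction of $\Lambda$ to $\mathcal P$.

\begin{lemma}\label{lem:kergin}
For all differences $\Delta$ and all $\psi\in\cV$, we have $|\Delta[\psi]|\lesssim D(\Delta)\|\psi\|_{C^K}$.
\end{lemma}
\begin{proof}
We treat the two components separately. Choose nodes $\omega_0,\ldots,\omega_K$ that include all atoms of the component. Consider Kergin's operator, in the form given in \cite{micchelli}:
\[
\mathcal K\psi(\omega)=\sum_{j=0}^K\int_{\mathcal S_j}\nabla^j\psi(t_0\omega_0+\cdots+t_j\omega_j)[\omega-\omega_0,\ldots,\omega-\omega_{j-1}]\,dt,
\]
where $\mathcal S_j$ is the standard simplex with total mass $1/j!$. The domain is convex and bounded, so $\|\mathcal K\psi\|_{C^K}\lesssim\|\psi\|_{C^K}$ uniformly in the nodes.

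Every generator is a constant vector or scalar times $p(\xi^\top\omega)$, where $p$ is a power. By the Hermite--Genocchi formula for divided differences, $\mathcal K$ replaces $p$ by its Newton interpolant at $\xi^\top\omega_0,\ldots,\xi^\top\omega_K$. Thus, for a generator $\psi$, the polynomial $\mathcal K\psi$ lies in $\mathcal P$ and agrees with $\psi$ at the nodes. Both properties extend to $\cV$ by linearity and continuity. Therefore $\Delta[\psi]=\Delta[\mathcal K\psi]$, which gives the bound.
\end{proof}

\subsection{Long-Context Expansion}
Write $e(x)=(x,\varphi_*(v^\top x))$. With $x=\mu+Az$, $z\sim P$ and $Z=\E[e^{u^\top x}\mid c]$, define the following random functions of $(M,v)$:
\[
F_T(X)=\frac{\sum_je^{u^\top x_j}e(x_j)}{\sum_je^{u^\top x_j}},\qquad
F_\infty(c)=\frac{\E[e^{u^\top x}e(x)\mid c]}{Z},\qquad
J(c,z)=\frac{e^{u^\top x}}{Z}\big(e(x)-F_\infty(c)\big).
\]
Their first components are the $u$-gradients of $\log\sum_je^{u^\top x_j}$, $\log Z$ and $e^{u^\top x}/Z$. Hence all three belong to $\cV$. Moreover, $\E[J\mid c]=0$ and
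\begin{equation}\label{eq:linearize}
f_G(X)-f_{G'}(X)=\beta_0\sum_{h,i}(a_{hi}-a'_{hi})+\Delta[F_T(X)].
\end{equation}
We write $\xi_T=O_*(a_T)$ if $(\E\|\xi_T\|_{C^L}^p)^{1/p}\lesssim a_T$ for all fixed $L$ and $p$.

\begin{lemma}\label{lem:expansion}
The functions $F_\infty$ and $J$ are $O_*(1)$, and
\[
F_T-F_\infty=\frac1T\sum_{j=2}^TJ(c,z_j)+O_*(T^{-1})=O_*(T^{-1/2}).
\]
\end{lemma}
\begin{proof}
By (A.3) and Cauchy's estimates, all derivatives of $\varphi_*$ have polynomial growth. Since $c$ is bounded, every derivative in $(M,v)$ of $e^{u^\top x}$ and of $e^{u^\top x}e(x)$ is bounded by $Ce^{C\|z\|}$. This envelope has all moments, and $Z\gtrsim1$. The first claim follows.

An average of $T-1$ conditionally independent, conditionally centered fields with such envelopes is $O_*(T^{-1/2})$. To see this, apply the Marcinkiewicz--Zygmund inequality to each derivative at each point, integrate over $\Omega$, and use Sobolev embedding.

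Put $Z_T=T^{-1}\sum_{j=1}^Te^{u^\top x_j}$ and $J_T=T^{-1}\sum_{j=1}^Te^{u^\top x_j}(e(x_j)-F_\infty)/Z$. The terms with $j=1$ are $O_*(T^{-1})$, so $Z_T-Z$ and $J_T$ are $O_*(T^{-1/2})$. Jensen's inequality gives $Z_T^{-p}\le T^{-1}\sum_je^{Cp\|x_j\|}$ on $\Omega$, and hence $1/Z_T=O_*(1)$. We conclude by H\"older's inequality and the identity
\[
F_T-F_\infty=J_T+J_T(Z-Z_T)/Z_T.\qedhere
\]
\end{proof}

\subsection{From Moments to the Loss}
\begin{lemma}\label{lem:loss}
For all $G,G'\in\cG$, we have $\cL(G,G')\lesssim D(\Delta)^{1/s}$ with $s=2H-1$. If $G_0$ has order $H_0$ and $\rho$ is small enough, the same bound holds with $s=2(H-H_0)+1$ whenever $\cL(G',G_0)\le\rho$.
\end{lemma}
\begin{proof}
\textbf{Step 1 - Cluster sizes.} We claim that we may assume the following for a fixed $\gamma>0$: every set of diameter at most $\gamma/2$ contains at most $s+1$ of the $2H$ score matrices of $G$ and $G'$. This is trivial in the global case, which Steps 2 and 3 therefore settle first.

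In the local case, if $\cL(G,G')>\rho$, the global bound gives $D(\Delta)\gtrsim1$ and we are done. Otherwise both layers are within $2\rho$ of $G_0$. Choose $\gamma\in(0,1]$ at most the distance between any two of the matrices $M_1^0,\ldots,M_{H_0}^0$ of $G_0$. Testing with $g(M)=(\gamma/4-\|M-M_h^0\|)_+$ shows, for small $\rho$, that each layer has a score matrix in each open ball of radius $\gamma/4$ around $M_h^0$. A set of diameter at most $\gamma/2$ meets at most one of these balls. It therefore contains at most $2H-2(H_0-1)=s+1$ score matrices.

\medskip\noindent\textbf{Step 2 - Projection.} Fix $g$ and $x$ in the definition of $\cL$. The quantity to bound is $x^\top b+\int g\,d\nu_x$, where $b=\int g\,d\lambda$ and $\nu_x$ is the $M$-marginal of $(\varphi_*(v^\top x)-\varphi_*(0))\nu$.

For independent uniform unit vectors $q,\theta$ and a fixed $B\ne0$, we have $q^\top B\theta\ne0$ almost surely. By compactness, $\sup_{\|B\|=1}\mathbb P(|q^\top B\theta|\le c_0)\to0$ as $c_0\to0$. A union bound now gives a constant $c_0>0$, and unit vectors $q,\theta$, such that
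\[
|\theta^\top b|\ge c_0\|b\|,\qquad |q^\top(M-M')\theta|\ge c_0\|M-M'\|
\]
for all pairs $M,M'$ among the $2H$ score matrices. It thus suffices to bound $\int g\,d\pi$ for $\pi=\theta^\top\lambda$ and for $\pi=\nu_x$. Both measures have bounded total variation. By Lemma~\ref{lem:kergin}, both satisfy
\begin{equation}\label{eq:moments}
\Big|\int(q^\top M\theta)^r\,d\pi\Big|\lesssim D(\Delta),\qquad 0\le r\le2H-1.
\end{equation}

\noindent\textbf{Step 3 - Interpolation.} Let $t_0<\cdots<t_N$, with $N\le2H-1$, be the values of $q^\top M\theta$ at the distinct score matrices. Steps 1 and 2 give $t_{i+j}-t_i\ge c_0\gamma/2$ for $j>s$. On the score matrices we can write $g(M)=\tilde g(q^\top M\theta)$, where $\tilde g:\R\to[-1,1]$ is $c_0^{-1}$-Lipschitz.

Mollify $\tilde g$ at scale $\delta\in(0,1]$. The result $\tilde g_\delta$ is within $O(\delta)$ of $\tilde g$, and its derivatives of order at most $s$ are $O(\delta^{1-s})$. Its divided differences on consecutive nodes are therefore $O(\delta^{1-s})$ up to order $s$. The same bound holds at higher orders, by the divided difference recursion and the lower bound on $t_{i+j}-t_i$. Thus the polynomial interpolating $\tilde g_\delta$ at $t_0,\ldots,t_N$ has coefficients $O(\delta^{1-s})$. By \eqref{eq:moments},
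\[
\Big|\int g\,d\pi\Big|\lesssim\delta+\delta^{1-s}D(\Delta).
\]
Since $D(\Delta)$ is bounded, we finish by taking $\delta=1\wedge D(\Delta)^{1/s}$, or by letting $\delta\to0$ if $D(\Delta)=0$.
\end{proof}

\subsection{An Inverse Bound Uniform in the Context Length}
Call $\Lambda=(\Lambda_1,\Lambda_2)\in\cV^*$ \emph{admissible} if it is the weak-$*$ limit of a bounded sequence of scalar multiples of differences.

Let $g_i^{T}(X)$, $g_i'(c)$ and $g_i''(c,z)$, for $i\ge1$, enumerate the indicators of rational boxes in the respective spaces. Interleave the three sequences
\begin{equation}\label{eq:tests}
g^T_i(X)-\E g^T_i,\qquad g_i'(c)-\E g_i',\qquad U_{T,i}=\frac1{\sqrt T}\sum_{j=2}^T\big(g_i''(c,z_j)-\E[g_i''\mid c]\big),
\end{equation}
and let $S_{T,1},S_{T,2},\ldots$ be the conditional expectations of the resulting variables given $X$. These are centered functions of $X$ whose fourth moments are bounded by a universal constant. Conditioning on $X$ does not change covariances with $f_G(X)$. Define
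\[
\Gamma_{T,I}(G,G')=\max_{i\le I}\big|\E[(f_G-f_{G'})S_{T,i}]\big|=\max_{i\le I}\big|\Delta\big[\E(F_TS_{T,i})\big]\big|,
\]
where the equality follows from \eqref{eq:linearize}.

\begin{proposition}\label{prop:inverse}
(a) There is an integer $I$ such that, for all $T\ge3$ and $G,G'\in\cG$,
\[
D(\Delta)\lesssim\sqrt\tau\,\Gamma_{T,I}(G,G')\lesssim\sqrt\tau\,\|f_G-f_{G'}\|_{L^2}.
\]
(b) Suppose that $P$ is not symmetric. For every $\epsilon>0$, there are $I_\epsilon$ and $c_\epsilon>0$ such that $\cL(G,G')\ge\epsilon$ implies $\Gamma_{T,I_\epsilon}(G,G')\ge c_\epsilon$ for all $T\ge3$.
\end{proposition}
\begin{proof}
(a) The second inequality is Cauchy--Schwarz. If the first fails for every $I$, there are $T_k,G_k,G_k'$ with $D(\Delta_k)>0$ and
\[
\sqrt{\tau_k}\,\Gamma_{T_k,k}(G_k,G_k')/D(\Delta_k)\to0.
\]
By Lemma~\ref{lem:kergin}, the functionals $\Delta_k/D(\Delta_k)$ are bounded in $\cV^*$. Along a subsequence, they converge weak-$*$ to an admissible $\Lambda$. Since $\mathcal P$ is finite-dimensional, $D(\Lambda)=1$. We may also assume that $T_k$ is constant or tends to infinity. In each case we reach a contradiction by showing that $\Lambda=0$.

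\medskip\noindent\textbf{Case 1: $T_k=T$.} By the first sequence in \eqref{eq:tests}, $\Lambda[F_T(X)]$ is uncorrelated with every $g_i^T(X)$. It is therefore almost surely constant, and Proposition~\ref{prop:ident}(i) gives $\Lambda=0$.

\medskip\noindent\textbf{Case 2: $T_k\to\infty$.} By Lemma~\ref{lem:expansion}, $\E[F_{T_k}(g'_i-\E g_i')]\to\E[F_\infty(g_i'-\E g_i')]$ in the norm of $\cV$. Hence $\Lambda[F_\infty(c)]$ is almost surely constant. Proposition~\ref{prop:ident}(ii) gives $\Lambda_2=0$.

Suppose first that $(\varphi,\cW)$ is strictly active. If $\beta=0$, then $\Lambda_1=0$. If $\beta\ne0$, then $\varphi_*$ is even and non-zero, and the compact sets $\cW$ and $-\cW$ are disjoint. So there is a smooth even map $\varrho:\R^d\to\R^d$ with $\varrho(v)=v$ on $\cW$. Every difference satisfies
\[
\lambda[\theta(u^\top\theta)^r]=\beta\,\nu[\theta^\top\varrho(v)\,(u^\top\theta)^r].
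\]
This identity passes to the limit, so again $\Lambda_1=0$.

Suppose now that $(\varphi,\cW)$ is not strictly active, so that $\tau_k=T_k$. The variables $U_{T,i}$ are centered given $c$. Lemma~\ref{lem:expansion} and conditional independence yield, in $\cV$,
\[
\sqrt T\,\E[F_TU_{T,i}]=\frac{T-1}{T}\,\E[J(c,z)g''_i(c,z)]+O(T^{-1/2}).
\]
Thus $\E[\Lambda[J]g_i'']=0$ for all $i$, and so $\Lambda[J(c,z)]=0$ almost surely. Proposition~\ref{prop:ident}(iii) gives $\Lambda_1=0$.

\medskip
(b) If the claim fails, there are $T_k,G_k,G_k'$ with $\cL(G_k,G_k')\ge\epsilon$ and $\Gamma_{T_k,k}(G_k,G_k')\to0$. Part (a) and Lemma~\ref{lem:loss} force $T_k\to\infty$. Along a subsequence, the parameters converge to some $G,G'$ with $\cL(G,G')\ge\epsilon$. As in Case 2, their difference makes $\Delta[F_\infty(c)]$ almost surely constant. Proposition~\ref{prop:ident}(iv) gives $D(\Delta)=0$, contradicting Lemma~\ref{lem:loss}.
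\end{proof}

\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:active}--\ref{thm:symmetry}}
\noindent\textbf{Minimum distance estimation.} Let $\widehat G$ minimize
\[
\max_{i\le I}\Big|\frac1n\sum_{l=1}^nY_lS_{T,i}(X_l)-\E[f_GS_{T,i}]\Big|
\]
over $\cG$. By Lemma~\ref{lem:expansion}, the variables $YS_{T,i}$ have uniformly bounded variances. Comparing $\widehat G$ with $G_*$ gives $\E\,\Gamma_{T,I}(\widehat G,G_*)\lesssim I/\sqrt n$. Proposition~\ref{prop:inverse}(a), Lemma~\ref{lem:loss}, Jensen's inequality and the boundedness of $\cL$ then give
\begin{equation}\label{eq:upper}
\E\,\cL(\widehat G,G_*)\lesssim(\tau/n\wedge1)^{1/(2s)},
\end{equation}
with the global or the local value of $s$. These are the upper bounds in Theorems~\ref{thm:active} and~\ref{thm:linear}.

If $P$ is not symmetric, take $I=I_\epsilon$. Markov's inequality and Proposition~\ref{prop:inverse}(b) give $\sup_T\cR_{n,T}\le\epsilon+CI_\epsilon/(c_\epsilon\sqrt n)$. This proves Theorem~\ref{thm:symmetry}(b).

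\medskip\noindent\textbf{Least squares estimation.} Consider either a strictly active pair, or standard attention with Gaussian $P$. We construct a random vector $\Phi$ in a Hilbert space, with $\E\|\Phi\|^4\lesssim1$, such that every pair $G,G'$ has a deterministic $w$ satisfying
\begin{equation}\label{eq:feature}
f_G-f_{G'}=\langle w,\Phi\rangle,\qquad\|w\|\lesssim\|f_G-f_{G'}\|_{L^2}.
\end{equation}
Let $\mathcal H$ be the intersection of $\cV$ with an $L^2$-Sobolev space that embeds in $C^K$. It is a Hilbert space. By Lemma~\ref{lem:kergin} and Proposition~\ref{prop:inverse}(a), $\Delta$ is represented by an element of $\mathcal H$ of norm $O(\sqrt\tau\|f_G-f_{G'}\|_{L^2})$.

In the strictly active case, take $\Phi=(1,F_T)$ and read $w$ from \eqref{eq:linearize}. The triangle inequality bounds its first coordinate.

For standard attention with $P=\mathcal N(0,\Sigma_0)$, the second component of $F_\infty$ vanishes and the first is
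\begin{equation}\label{eq:gaussian}
F_{\infty,1}(c)=\mu+A\Sigma_0A^\top M^\top q.
\end{equation}
Hence $\Delta[F_\infty]$ lies in a fixed finite-dimensional space of polynomials in $c$. Let $p(c)$ list an $L^2$-orthonormal basis of this space. Take $\Phi=(p(c),\sqrt T(F_T-F_\infty))$, and let $w$ consist of the coordinates of $\Delta[F_\infty]$ and the representative of $\Delta/\sqrt T$. Lemma~\ref{lem:expansion} and the triangle inequality again give \eqref{eq:feature}.

The empirical second moment operator of $\Phi$ has expected squared Hilbert--Schmidt error $O(1/n)$. So, outside an event of probability $O(1/n)$, we have $n^{-1}\sum_l\langle w,\Phi_l\rangle^2\gtrsim\|w\|^2$ simultaneously for all $w$ in \eqref{eq:feature}. For the pair formed by the least squares estimator and $G_*$, optimality gives
\[
\frac1n\sum_l\langle w,\Phi_l\rangle^2\le2\|w\|\,\Big\|\frac1n\sum_l\varepsilon_l\Phi_l\Big\|.
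\]
The last norm has expectation $O(n^{-1/2})$. Also, $D(\Delta)\lesssim\sqrt\tau\|w\|$. Lemma~\ref{lem:loss} now yields \eqref{eq:upper} for least squares, since the exceptional event contributes only $O(1/n)$. \hfill$\square$

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:active}--\ref{thm:symmetry}}
The Kullback--Leibler divergence between the samples under $G$ and $G'$ equals $n\|f_G-f_{G'}\|_{L^2}^2/(2\sigma^2)$. By Le Cam's two-point inequality, if $\|f_G-f_{G'}\|_{L^2}\le\sigma/\sqrt n$, then the minimax risk over any class containing $G$ and $G'$ is at least a universal constant times $\cL(G,G')$.

\medskip\noindent\textbf{Splitting a head.} Fix a head $(M,\cE)$ with a non-constant expert, an integer $s\ge1$, and a unit matrix $B$ pointing from $M$ into the parameter ball. For small $\delta>0$, consider the heads
\begin{equation}\label{eq:split}
\Big(M+i\delta B,\ 2^{1-s}\tbinom si\,\cE\Big),\qquad i=0,\ldots,s.
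\end{equation}
Give those with even $i$ to $G$ and those with odd $i$ to $G'$. All other non-zero heads are common to the two layers. Testing with $g=(\delta-\|\cdot-M\|)_+$ gives $\cL(G,G')\gtrsim\delta$.

The function $f_G-f_{G'}$ is a multiple of the $s$-th finite difference, with step $\delta B$, of the output of one head. Lemma~\ref{lem:expansion} therefore gives $\|f_G-f_{G'}\|_{L^2}\lesssim\delta^s$. If $\cE$ is affine and the finite difference annihilates $F_{\infty,1}$, the same lemma gives
\begin{equation}\label{eq:small}
\|f_G-f_{G'}\|_{L^2}\lesssim\delta^s/\sqrt T.
\end{equation}
In each case below we take $\delta=\delta_0(\tau/n\wedge1)^{1/(2s)}$, with $\delta_0$ a small constant.

\medskip\noindent\textbf{Theorem~\ref{thm:active}.} Split the first head of $G_0$ with $s=2(H-H_0)+1$. Each layer then has $H$ heads. The even weights in \eqref{eq:split} sum to one, as do the odd weights, so both layers are within $O(\delta)$ of $G_0$. This proves the local bound. The case $H_0=1$ proves the global bound.

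\medskip\noindent\textbf{Theorem~\ref{thm:linear}.} The map \eqref{eq:gaussian} is affine in $M$, so \eqref{eq:small} holds for affine experts and $s\ge2$. For (b), split a single head with a non-constant affine expert, using $s=2H-1$. For (c) with $H_0<H$, split the first head of $G_0$, using $s=2(H-H_0)+1$.

For (c) with $H_0=H$, take $s=1$ and $G=G_0$. Obtain $G'$ by replacing the heads $(M_1,b_1)$ and $(M_2,b_2)$ with
\[
\Big(M_1+\delta(M_2-M_1),\ \frac{b_1}{1-\delta}\Big),\qquad\Big(M_2,\ b_2-\frac{\delta b_1}{1-\delta}\Big).
\]
For small $\delta$, this layer belongs to $\cG$ and is within $O(\delta)$ of $G_0$. The replacement preserves $\sum_hb_h$ and $\sum_hb_h\otimes M_h$. Hence $\Delta[F_\infty]=0$ by \eqref{eq:gaussian}, and \eqref{eq:small} holds. A fixed bump function around $M_2$ gives $\cL(G,G')\gtrsim\delta$.

\medskip\noindent\textbf{Theorem~\ref{thm:symmetry}(a).} If $P$ is symmetric, then $F_{\infty,1}-\mu$ is odd in $M$. Use \eqref{eq:split} with a non-constant affine expert, $s=2H-2$ and $M=-(H-1)\delta B$. The two layers have $H$ and $H-1$ non-zero heads. A central difference of positive even order at the origin annihilates constants and odd functions, so \eqref{eq:small} holds. \hfill$\square$

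\section{Identifiability of Attention Layers}\label{app:ident}
Admissible functionals include the derivatives that appear when heads or value vectors coalesce. The following result is therefore stronger than identifiability of the parameters.

\begin{proposition}\label{prop:ident}
Let $\Lambda=(\Lambda_1,\Lambda_2)$ be admissible.
\begin{itemize}
\item[(i)] If $T\ge3$ and $\Lambda[F_T(X)]$ is almost surely constant, then $\Lambda=0$.
\item[(ii)] If $\Lambda[F_\infty(c)]$ is almost surely constant, then $\Lambda_2=0$.
\item[(iii)] If $\Lambda_2=0$ and $\Lambda[J(c,z)]=0$ almost surely, then $\Lambda_1=0$.
\item[(iv)] If $P$ is not symmetric, $\Delta$ is a difference, and $\Delta[F_\infty(c)]$ is almost surely constant, then $\Delta=0$ on $\cV$.
\end{itemize}
\end{proposition}

We extend $\Lambda$ to $C^K$ by the Hahn--Banach theorem, and then complex-linearly. Applying it preserves smooth or analytic dependence on auxiliary variables. We also use an elementary fact.

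\smallskip
\noindent\textbf{(E)} \emph{Let $c_j=\sum_\gamma p_\gamma(j)\gamma^j$ be a finite sum with real $\gamma\ne0$ and polynomials $p_\gamma$. If $c_j=0$ for infinitely many $j$ of one parity, then $c_j=0$ for all $j$ of that parity.}

\smallskip
Indeed, on one parity class the terms for $\gamma$ and $-\gamma$ combine. If any combined term is non-zero, the one with the largest base eventually dominates.

\begin{lemma}\label{lem:cancel}
Let $\Lambda$ be admissible. Suppose that for each $r\ge0$ there is $\ell\ge0$ such that
\begin{equation}\label{eq:cancel}
\Lambda_2\big[(u^\top\theta)^r(v^\top\theta)^\ell\varphi_*^{(\ell)}(v^\top y)\big]=0\qquad\text{for all }q,\theta,y\in\R^d.
\end{equation}
Then $\Lambda_2=0$.
\end{lemma}
\begin{proof}
List the $v$-coordinates of the atoms in the sequence defining $\Lambda_2$, adding points of $\cW$ if there are fewer than $K$. Along a subsequence, they converge to non-zero vectors $v_1,\ldots,v_K$. Put $\chi_y(t)=\prod_i(t-v_i^\top y)$. For every polynomial $p$,
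\begin{equation}\label{eq:ideal}
\Lambda_2[p(u,v)\chi_y(v^\top y)]=0.
\end{equation}
This is because the corresponding identity holds along the sequence, and the polynomials involved converge in $\cV_2$.

Fix $q$, $r$ and the associated $\ell$. Take $\theta$ and $y$ orthogonal to none of the $v_i$, and set
\[
c_j=\Lambda_2\big[(u^\top\theta)^r(v^\top\theta)^\ell(v^\top y)^j\big].
\]
By \eqref{eq:ideal}, this sequence obeys a linear recurrence with characteristic polynomial $\chi_y$. Its roots are real and non-zero, so $c_j$ has the form in (E). Replacing $y$ by $ty$ in \eqref{eq:cancel} and differentiating at $t=0$ gives $\varphi_*^{(\ell+j)}(0)c_j=0$. By (P), $c_j$ vanishes for infinitely many $j$ of each parity. By (E), it vanishes for all $j$.

By continuity in $y$ and linearity, $\Lambda_2[(u^\top\theta)^r(v^\top\theta)^\ell p(v)]=0$ for every polynomial $p$. The polynomials $t^\ell$ and $\chi_\theta(t)$ are coprime. B\'ezout's identity and \eqref{eq:ideal} therefore give $\Lambda_2[(u^\top\theta)^rp(v)]=0$. This extends to all $\theta$ by continuity. Since $q$ and $r$ are arbitrary, $\Lambda_2$ annihilates every generator of $\cV_2$.
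\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
\textbf{(i) Finite contexts.} The interior of the support of $c$ contains a point with $A$ invertible. By (A.2), the support of $X$ then has non-empty interior. The map $X\mapsto\Lambda[F_T(X)]$ is real analytic, so it is constant on all of $(\R^d)^T$.

Let $N=T-1\ge2$ and $w(t)=1/(N+e^t)$. By induction, $w^{(r)}(t)=Q_r(e^t,N)/(N+e^t)^{r+1}$ for a polynomial $Q_r$ with integer coefficients. Setting $N=0$ in this formula shows that $Q_r(1,0)=(-1)^r$. Hence $Q_r(1,N)\equiv(-1)^r\pmod N$, and so $w^{(r)}(0)\ne0$ for all $r$.

Evaluate $F_T$ at $X=(tq,x,y,0,\ldots,0)$. The scores are $t^2u^\top q,\ tu^\top x,\ tu^\top y,\ 0,\ldots,0$. Consider the coefficient of $t^r$. Its first component is a polynomial in $y$ of degree at most $r+1$. Its second component is
\[
p_r(x,y)\,\varphi_*(v^\top y)+(\text{a polynomial in $y$ of degree at most $r$}),
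\]
where $p_r$ is the coefficient of $t^r$ in the softmax weight of $y$. The polynomial $p_r$ has total degree at most $r$ in $(x,y)$, and $(\theta^\top\nabla_x)^rp_r=w^{(r)}(0)(u^\top\theta)^r$. Applying $(\theta^\top\nabla_x)^r(\theta^\top\nabla_y)^{r+2}$ and then $\Lambda$ gives \eqref{eq:cancel} with $\ell=r+2$. Thus $\Lambda_2=0$.

Next take $X=(q,q+t\theta,q,\ldots,q)$. The first component of $F_T$ is $q+t\theta\,(1-Nw(tu^\top\theta))$. For every $r\ge0$, its coefficient of $t^{r+1}$ is a non-zero multiple of $\theta(u^\top\theta)^r$. Thus $\Lambda_1=0$.

\medskip\noindent\textbf{(ii) The long-context limit.} The function $\Psi(q,\mu,A)=\Lambda[F_\infty(q,\mu,A)]$ is smooth everywhere. It equals a constant $C_0$ on a product of three non-empty open sets. Let $\mathcal A$ be the last of these sets, and fix $A\in\mathcal A$.

We claim that $(q,\mu,\alpha)\mapsto\Psi(q,\mu,\alpha A)$ is real analytic on $\R^{2d}\times(0,\infty)$. Let $(q,\mu,\alpha)$ vary in a small complex neighborhood of a point of this domain, keeping $(M,v)\in\Omega$ and $z$ real. Because $\mathrm{Re}\,\alpha$ is bounded below, the argument $t=v^\top\mu+\alpha v^\top Az$ satisfies $|v^\top Az|\le C(1+|\mathrm{Re}\,t|)$. Hence $|\mathrm{Im}\,t|\le\frac\kappa2(1+|\mathrm{Re}\,t|)$ for all $v$ and $z$, once the neighborhood is small. On this region all derivatives of $\varphi_*$ have polynomial growth. The denominator $Z$ stays away from zero, and dominated convergence proves the claim.

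It follows that $\Psi(q,\mu,\alpha A)=C_0$ for all $q,\mu$, all $\alpha\ge0$ and all $A\in\mathcal A$. Each Taylor coefficient in $\alpha$ at zero is a polynomial in $A$. Therefore, for \emph{every} $(q,\mu,A)$, all Taylor coefficients of $\alpha\mapsto\Psi(q,\mu,\alpha A)-C_0$ at zero vanish.

Choose $A=\theta\eta^\top$ with $\eta\ne0$ fixed. Put $\zeta=\eta^\top z$ and $\mathsf m(t)=\E e^{t\zeta}$. Write
\[
e^{t\zeta}/\mathsf m(t)=\sum_{r\ge0}B_r(\zeta)\,t^r/r!,
\]
where $B_r$ is a monic polynomial of degree $r$. The two components of $F_\infty(tq,y,\alpha\theta\eta^\top)$ are
\begin{equation}\label{eq:rankone}
y+\alpha\theta\,(\log\mathsf m)'(\alpha t\,u^\top\theta),\qquad
\E\Big[\frac{e^{\alpha t(u^\top\theta)\zeta}}{\mathsf m(\alpha t\,u^\top\theta)}\,\varphi_*(v^\top y+\alpha\zeta\,v^\top\theta)\Big].
\end{equation}
In the second component, the Taylor coefficient of $t^r\alpha^{r+j}$ is
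\[
\frac{\E[B_r(\zeta)\zeta^j]}{r!\,j!}\,(u^\top\theta)^r(v^\top\theta)^j\varphi_*^{(j)}(v^\top y).
\]
Since $\zeta$ has infinite support, $\E B_r(\zeta)^2>0$. So $\E[B_r(\zeta)\zeta^j]\ne0$ for some $j\le r$. The operator $(\theta^\top\nabla_y)^2$ removes both $C_0$ and the first component of \eqref{eq:rankone}. Applying it gives \eqref{eq:cancel} with $\ell=j+2$. Thus $\Lambda_2=0$.

\medskip\noindent\textbf{(iii) The fluctuations.} Let $\mathsf M(\xi)=\E e^{\xi^\top z}$ and $\theta=Az$. The first component of $J$ is
\[
\frac{e^{u^\top\theta}}{\mathsf M(A^\top u)}\big(\theta-A\,\nabla\log\mathsf M(A^\top u)\big).
\]
Its image under $\Lambda_1$ is a real analytic function of $(q,\theta,A)$ on the whole space. The map $(A,z)\mapsto(A,Az)$ is open where $A$ is invertible. Hence this function vanishes on a non-empty open set, and so everywhere. At $A=0$ we obtain $\Lambda_1[\theta e^{u^\top\theta}]=0$ for all $q$ and $\theta$. Replacing $\theta$ by $t\theta$ and differentiating shows that $\Lambda_1$ annihilates every generator of $\cV_1$.

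\medskip\noindent\textbf{(iv) Asymmetric tokens.} By (ii), $\nu=0$ on $\cV_2$. By the Cram\'er--Wold theorem, we can choose $\eta$ in \eqref{eq:rankone} so that $\zeta$ is not symmetric. Let $\kappa_r$ denote its cumulants. The first component of \eqref{eq:rankone} gives
\begin{equation}\label{eq:cumulants}
\lambda[\theta]=0,\qquad\kappa_{r+1}\,\lambda[\theta(u^\top\theta)^r]=0\quad(r\ge1).
\end{equation}

We claim that infinitely many odd and infinitely many even cumulants are non-zero. Since $\zeta$ is sub-Gaussian, $\mathsf m$ is entire of order at most two.

If only finitely many odd cumulants were non-zero, then $\mathsf m(t)=e^{p(t)}\mathsf m(-t)$ for an odd polynomial $p$. It has no linear term, because $\zeta$ is centered. Hadamard's factorization theorem forces $\deg p\le2$. Thus $p=0$ and $\zeta$ would be symmetric.

If only finitely many even cumulants were non-zero, then $\mathsf m(t)\mathsf m(-t)$ would be the exponential of a polynomial, so $\mathsf m$ would have no zeros. By Hadamard's theorem $\zeta$ would be Gaussian, and hence symmetric. This proves the claim.

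The measure $\lambda$ has finitely many atoms, so $r\mapsto\lambda[\theta(u^\top\theta)^r]$ has the form in (E) for $r\ge1$. By \eqref{eq:cumulants} and (E), it vanishes for all $r\ge0$. Thus $\lambda=0$ on $\cV_1$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{akbarian} P.~Akbarian, H.~Nguyen, X.~Han and N.~Ho. Quadratic gating mixture of experts: Statistical insights into self-attention. arXiv:2410.11222, 2024.
\bibitem{token} L.~Bohbot, C.~Letrouit, G.~Peyr\'e and F.-X.~Vialard. Token sample complexity of attention. arXiv:2512.10656, 2025.
\bibitem{boursier} E.~Boursier and C.~Boyer. Softmax as linear attention in the large-prompt regime: A measure-based perspective. arXiv:2512.11784, 2025.
\bibitem{castin} V.~Castin, P.~Ablin, J.~A.~Carrillo and G.~Peyr\'e. A unified perspective on the dynamics of deep transformers. arXiv:2501.18322, 2025.
\bibitem{chenli} S.~Chen and Y.~Li. Provably learning a multi-head attention layer. arXiv:2402.04084, 2024.
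\bibitem{doss} N.~Doss, Y.~Wu, P.~Yang and H.~H.~Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 2023.
\bibitem{gabet} S.~Gabet, E.~Boursier and C.~Boyer. Softmax attention on Gaussian mixtures: Linear when it can, selective when it must. arXiv:2610.11798, 2026.
\bibitem{hk} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46, 2018.
\bibitem{kergin} P.~Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory}, 29, 1980.
\bibitem{kim} S.~Kim and I.~Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
\bibitem{marc} J.~Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.}, 44, 1939.
\bibitem{micchelli} C.~A.~Micchelli. A constructive approach to Kergin interpolation in $\R^k$: Multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.}, 10, 1980.
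\bibitem{gated} V.~Nguyen, T.~M.~Pham, T.~Cao, T.~Dinh, H.~Nguyen, N.~Ho and A.~Rinaldo. A statistical theory of gated attention through the lens of hierarchical mixture of experts. arXiv:2602.01468, 2026.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{wy} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.
\bibitem{yan} F.~Yan et al. Sigmoid self-attention has lower sample complexity than softmax self-attention: A mixture-of-experts perspective. arXiv:2502.00281, 2025.
\bibitem{zucker} S.~Zucker, F.~Lu and I.~Seroussi. Statistical limits in learning multi-head attention interactions. arXiv:2612.02751, 2026.
\end{thebibliography}

\end{document}
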